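\documentclass[a4paper,11pt]{article}

\usepackage[a4paper,margin=26mm]{geometry}
\usepackage{amsfonts, amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{Discrete-time Luenberger observers without compactness:\\ counterexamples and an arithmetic dimension bound}
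\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Luenberger observer consists of a stable linear time-invariant filter of the output, followed by a static decoder. Such observers are known to exist for smooth, reversible, backward distinguishable discrete-time systems on compact sets. We show that compactness cannot be removed, even when distinguishability is uniform. For the explicit Euler scheme of the harmonic oscillator, with any time step outside a countable set of resonant values, we construct a smooth, globally Lipschitz, uniformly backward distinguishable output for which no Luenberger observer with a continuous decoder exists, in any dimension.

For expanding linear dynamics on $\R^n$ with a scalar Lipschitz output of the form linear plus periodic, we study the observers that tolerate vanishing measurement noise. Under uniform backward distinguishability, dimension $n+D+1$ suffices whenever the frequencies of the past outputs have finite rank $D$ over $\Q$. This bound is attained on the Euler scheme for every nonresonant algebraic step, with $D$ equal to the algebraic degree of the eigenvalues. Finally, we give one smooth output for which, among nonresonant steps, a noise-tolerant Luenberger observer exists if and only if the step is an algebraic number.
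\end{abstract}

\section{Introduction}

\subsection{Context}

In the method of Luenberger \cite{Luenberger}, extended to nonlinear systems by N.~Kazantzis and C.~Kravaris \cite{KK98,KK01}, the output drives a stable linear filter. The state of the filter approaches a function $T(x)$ of the state of the system, and $x$ is recovered by inverting $T$. One strength of the method is that the size of the filter is known in advance. For a continuous-time system of dimension $n$, V.~Andrieu and L.~Praly \cite{AP} proved that $n+1$ generic complex eigenvalues per output make $T$ injective under backward distinguishability. The real dimension was lowered to $2n+1$ per output in \cite{BABS}. The discrete-time counterpart of \cite{AP} is due to L.~Brivadis, V.~Andrieu and U.~Serres \cite{BAS}.

These theorems give injectivity, whereas the proofs of convergence use \emph{uniform} injectivity. The two properties coincide on compact sets, and the gap between them on other sets is pointed out in \cite[Remark~2.8]{AP} and \cite[Remark~1]{BAS}. It concerns the numerical example of \cite{BAS} itself, the explicit Euler scheme of the harmonic oscillator, all of whose nonzero trajectories are unbounded.

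The results we know that close this gap require more from the system. G.~Kreisselmeier and R.~Engel \cite{KE} assume, besides a uniform observability property, that finitely many linear functionals capture the past output (\emph{finite complexity}). G.~Q.~B.~Tran and P.~Bernard \cite{TB} assume that the state is a uniformly Lipschitz function of a fixed number of past outputs, and \cite[Theorem~2.9]{AP} relies on a fixed number of derivatives of the output. In each case, the dimension of the filter depends on the additional hypothesis. Recent extensions to nonlinear filters \cite{Pachy,ABBPW} are set on compact sets. One may therefore ask whether a uniform version of backward distinguishability is enough to obtain an observer, and whether its dimension can still be bounded in terms of $n$.

In the following, we answer both questions in the negative, on the Euler scheme considered in \cite{BAS}. We also identify what replaces $2n+1$ when the dynamics is linear and expanding, the output is linear plus periodic, and the observer must tolerate vanishing noise. Seen from infinity, the state then ranges over a compact group whose dimension $D$ is the rank over $\Q$ of the frequencies of the past outputs, and the relevant number is $n+D+1$. Passing to this group is the classical hull construction for almost periodic functions (see \cite{Simpore} for a recent use of hulls in the observability of transport equations). Our upper bound combines it with the lemma of J.-M.~Coron \cite{Coron} used in \cite{AP,BAS}, and with a covering count in the spirit of \cite{SYC}. The lower bounds are the main contribution. They hold for every stable linear filter, and not only for generic or diagonal ones.

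The remainder of the introduction (Section~\ref{secps}) sets the problem and shows that, for linear plus periodic outputs, uniform injectivity is equivalent to tolerance of vanishing noise. Section~\ref{secres} contains the upper bound (Theorem~\ref{thup}), its optimality (Theorem~\ref{thopt}), and two nonexistence results, with noise (Theorem~\ref{thtrans}) and without noise (Theorem~\ref{thnone}). In Section~\ref{secex}, we treat an explicit sinusoidal output and compare with continuous time.

We write $|\cdot|$ for the Euclidean norm and $\TT=\R/2\pi\Z$. A real matrix, or a real monic polynomial, is \emph{stable} if its eigenvalues, or its roots, lie in the open unit disc. Dimensions are real dimensions, and smooth means $C^\infty$.

\subsection{Problem statement}\label{secps}

The systems of this paper have the form
\begin{equation}
x_{k+1}=Fx_k,\qquad y_k=h(x_k),
\label{syst}
\end{equation}
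with $x_k\in\R^n$ and $y_k\in\R$. The first assumption is in force throughout.

\begin{assumption}\label{hypexp}
$F$ is invertible, $F^{-1}$ is stable, and $h$ is globally Lipschitz.
\end{assumption}

\begin{definition}\label{defobs}
Let $A\in\R^{m\times m}$ be stable, let $B\in\R^m$, and let $\psi:\R^m\to\R^n$ be any map, called the decoder. The system
\begin{equation}
\xi_{k+1}=A\xi_k+B(y_k+\nu_k),\qquad \hat x_k=\psi(\xi_k)
\label{obs}
\end{equation}
is a \emph{Luenberger observer} of dimension $m$ for \eqref{syst} if $\hat x_k-x_k\to0$ for all $(x_0,\xi_0)\in\R^n\times\R^m$ when $\nu=0$. It is \emph{robust} if the same holds for every real sequence $\nu_k\to0$.
\end{definition}

To the pair $(A,B)$ is associated the transformation of \cite{BAS},
\begin{equation}
T(x)=\sum_{k\geq1}A^{k-1}B\,h(F^{-k}x),\qquad\text{which solves}\qquad T(Fx)=AT(x)+Bh(x).
\label{defT}
\end{equation}
There is no other continuous solution, since the difference $S$ of two solutions satisfies $S(x)=A^kS(F^{-k}x)\to0$. The map $T$ is \emph{uniformly injective} if $|x-x'|\leq\alpha(|T(x)-T(x')|)$ on $\R^n\times\R^n$ for some function $\alpha$ of class $\mathcal K^\infty$. For $x,\delta\in\R^n$, set
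\[
\Delta_k(x,\delta)=h\big(F^{-k}(x+\delta)\big)-h\big(F^{-k}x\big),\qquad
G_{x,\delta}(z)=\sum_{k\geq1}\Delta_k(x,\delta)z^{k-1},
\]
so that $T(x+\delta)-T(x)=G_{x,\delta}(A)B$. We use the following \emph{uniform backward distinguishability} property.

\begin{assumption}\label{hypdist}
For every $\epsilon>0$, there exist an integer $N$ and $\eta>0$ such that
\[
\max_{1\leq k\leq N}|\Delta_k(x,\delta)|\geq\eta|\delta|\qquad\text{for all } x,\delta\in\R^n \text{ with } |\delta|\geq\epsilon.
\]
\end{assumption}

This is stronger than the distinguishability assumed in \cite{BAS}. In particular, the measurements contain enough information to estimate the state: any state compatible with the last $N$ outputs is within $\epsilon$ of the true one. Except in Section~\ref{secnone}, the output also has the following structure.

\begin{assumption}\label{hypper}
$h(x)=Cx+\phi(\Omega x)$, where $C\in\R^{1\times n}$, $\Omega\in\R^{q\times n}$ and $\phi:\TT^q\to\R$ is Lipschitz.
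\end{assumption}

In this case, $T$ is the sum of the linear map $T_0=\sum_{k\geq1}A^{k-1}BCF^{-k}$ and of a bounded map. Let $\iota(x)=(\Omega F^{-k}x \bmod 2\pi)_{k\geq1}$. The \emph{hull} $\HH$ is the closure of $\iota(\R^n)$ in $\prod_{k\geq1}\TT^q$. It is a compact group. For $u\in\HH$, we set
\[
\Delta_k(u,\delta)=CF^{-k}\delta+\phi(u_k+\Omega F^{-k}\delta)-\phi(u_k),
\]
and we define $G_{u,\delta}$ accordingly. This agrees with the previous notation when $u=\iota(x)$, and $G_{u,\delta}(A)B$ is continuous on $\HH\times\R^n$.

Uniform injectivity is the sufficient condition for convergence in \cite[Theorem~1]{BAS}. Our first result gives a converse.

\begin{theorem}\label{thequiv}
Let Assumptions \ref{hypexp} and \ref{hypper} hold, let $A\in\R^{m\times m}$ be stable and let $B\in\R^m$. The following are equivalent.
\begin{enumerate}
\item[(i)] There exists $\psi$ such that \eqref{obs} is a robust Luenberger observer.
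\item[(ii)] $T$ is uniformly injective.
\item[(iii)] $T_0$ is injective, and $G_{u,\delta}(A)B\neq0$ for all $u\in\HH$ and all $\delta\neq0$.
\end{enumerate}
When they hold, $\psi$ can be chosen continuous.
\end{theorem}

\begin{proof}
Set $\mu(s)=\inf\{|T(x+\delta)-T(x)| : x\in\R^n,\ |\delta|\geq s\}$. Note that $e_k=\xi_k-T(x_k)$ satisfies $e_{k+1}=Ae_k+B\nu_k$.

Assume (iii). Since $T_0$ is injective, $\mu(s)\to\infty$ as $s\to\infty$. By compactness of $\HH$, it follows that $\mu(s)>0$ for all $s>0$. As $\mu$ is nondecreasing, $s\mapsto(1+s)^{-1}\int_0^s\mu$ is a minorant of $\mu$ of class $\mathcal K^\infty$. Its inverse is a suitable $\alpha$, which proves (ii).

Assume (ii). By \cite[Section~3.1]{AP}, a continuous uniformly injective map $T$ admits a continuous $\psi$ such that $|\psi(\xi)-x|\leq\alpha(4|\xi-T(x)|)$ for all $\xi$ and $x$. Since $\nu_k\to0$ implies $e_k\to0$, we get (i).

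Assume finally that (iii) fails, and let $\psi$ be any map. Then $\mu(\epsilon)=0$ for some $\epsilon>0$. This follows from the density of $\iota(\R^n)$ if some $G_{u,\delta}(A)B$ vanishes, and from the boundedness of $T$ on a line if $T_0$ is not injective.

Observe that if $O\subset\HH$ is open and nonempty, then $\iota^{-1}(O)$ meets every ball of sufficiently large radius. Indeed, finitely many translates $O+\iota(t_1),\dots,O+\iota(t_l)$ cover $\HH$, so for each $x$ one of the points $x-t_1,\dots,x-t_l$ lies in $\iota^{-1}(O)$.

Starting from $k_0=0$ and any closed ball $U_0$, we construct times $k_j\geq k_{j-1}+m$, closed balls $U_j\subset U_{j-1}$ of positive radius, and points $\zeta_j\in T(\R^n)$ such that
\begin{equation}
|T(x)-\zeta_j|\leq2/j\quad\text{and}\quad|\psi(\zeta_j)-x|\geq\epsilon/3\qquad\text{for all }x\in F^{k_j}U_j.
\label{nested}
\end{equation}
Choose $\delta$ with $|\delta|\geq\epsilon$ such that $O=\{u\in\HH:|G_{u,\delta}(A)B|<1/j\}$ is nonempty. The sets $F^kU_{j-1}$ contain balls whose radii tend to infinity. Hence, for $k_j$ large, the interior of $F^{k_j}U_{j-1}$ contains two points $x$ and $x+\delta$ with $\iota(x)\in O$. Put $\zeta_j=T(x)$. One of the two points is at distance at least $\epsilon/2$ from $\psi(\zeta_j)$, and a small ball $U_j$ around its preimage by $F^{k_j}$ satisfies \eqref{nested}.

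Take $x_0\in\bigcap_jU_j$ and $\xi_0=T(x_0)$. The vectors $e^*_0=0$ and $e^*_j=\zeta_j-T(x_{k_j})$ tend to zero. They lie in the range of $(B,AB,\dots,A^{m-1}B)$, which is invariant under $A$. We can thus solve
\[
\sum_{l=0}^{m-1}A^lB\,\nu_{k_j-1-l}=e^*_j-A^{k_j-k_{j-1}}e^*_{j-1}\qquad(j\geq1)
\]
with $\nu_k\to0$, the other values of $\nu$ being zero. For this noise, $\xi_{k_j}=\zeta_j$ for all $j\geq1$. By \eqref{nested}, the estimation error does not tend to zero, so (i) fails.
\end{proof}

\begin{remark}
In the example of \cite{BAS}, the decoder also reads the current output. Since $(\xi_k,y_k)$ is the state at time $k+1$ of a stable filter of dimension $m+1$, and $x_{k+1}=Fx_k$, our lower bounds apply to such observers with $m+1$ in place of $m$. Complex filters are covered by separating real and imaginary parts.
\end{remark}

\section{Results and comments}\label{secres}

\subsection{Uniform injectivity with finite rank}

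Under Assumption~\ref{hypper}, we call \emph{rank} of the system the number
\[
D=\dim_\Q\operatorname{span}_\Q\{\text{rows of }\Omega F^{-k} : k\geq1\}.
\]
If $\Omega$ is the identity and $F$ has rational entries, then $D=n$ and the next theorem gives the familiar dimension $2n+1$. In general, $D$ may be larger than $n$, or infinite.

\begin{theorem}\label{thup}
Let Assumptions \ref{hypexp}, \ref{hypdist} and \ref{hypper} hold, with $D<\infty$. There exists $\rho\in(0,1)$ with the following property. For every $m\geq n+D+1$ and almost every $(\lambda_1,\dots,\lambda_m)\in(-\rho,\rho)^m$, the map $T$ associated to $A=\diag(\lambda_1,\dots,\lambda_m)$ and $B=(1,\dots,1)^\top$ is uniformly injective. In particular, \eqref{syst} has a robust Luenberger observer of dimension $n+D+1$.
\end{theorem}

The hull need not be a manifold, so we use the following variant of Coron's lemma (\cite[Lemma~3.2]{Coron}, \cite[Lemma~3.2]{AP}). Let $\mathcal B$ be the real Banach space of bounded holomorphic functions on $\{|z|<\rho\}$ with real Taylor coefficients, with the supremum norm.

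\begin{lemma}\label{lemcoron}
Let $\GG\subset\mathcal B\setminus\{0\}$ have zero $m$-dimensional Hausdorff measure. Then the set of $\lambda\in(-\rho,\rho)^m$ such that $G(\lambda_1)=\dots=G(\lambda_m)=0$ for some $G\in\GG$ has zero Lebesgue measure.
\end{lemma}

\begin{proof}
The zeros of any $G\in\GG$ have finite order. Hence the set in question is covered by the projections on $\R^m$ of the countably many sets
\[
Z_l=\big\{(G,\lambda)\in\GG\times(-\rho,\rho)^m : G^{(l_j)}(\lambda_j)=0\neq G^{(l_j+1)}(\lambda_j)\text{ for all }j\big\},
\]
where $l=(l_1,\dots,l_m)$ is a multi-index. By the implicit function theorem in $\mathcal B\times\R^m$, each point of $Z_l$ has a neighbourhood in $Z_l$ on which $\lambda$ is a Lipschitz function of $G$. Since $\GG$ has zero Hausdorff measure, it is separable, so countably many such neighbourhoods cover $Z_l$. Finally, a Lipschitz image in $\R^m$ of a subset of $\GG$ has zero Lebesgue measure.
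\end{proof}

\begin{proof}[Proof of Theorem \ref{thup}]
Let the rows of $W\in\R^{D\times n}$ be a basis of the $\Q$-vector space defining $D$. This space is stable under right multiplication by $F^{-1}$. Hence $\Omega F^{-1}=PW$ and $WF^{-1}=SW$ for some rational matrices $P$ and $S$. Let $b$ be a common denominator of their entries. For $1\leq k\leq N$,
\[
\Omega F^{-k}x=\big(b^NPS^{k-1}\big)\big(b^{-N}Wx\big).
\]
The matrices $b^NPS^{k-1}$ have integer entries, and norm at most $\kappa^N$ for some $\kappa>1$ independent of $k$ and $N$. Thus, for every $u\in\HH$, there is $t\in\TT^D$ such that $u_k=b^NPS^{k-1}t$ for all $k\leq N$. This holds on $\iota(\R^n)$, and extends to $\HH$ by compactness of $\TT^D$.

Fix $0<\rho<\kappa^{-D}$ and $R>0$. Cut $\TT^D$ into $O((\kappa/\rho)^{DN})$ pieces of diameter at most $(\rho/\kappa)^N$, and the ball $\{|\delta|\leq R\}$ into $O(\rho^{-nN})$ pieces of diameter at most $\rho^N$. When $t$ and $\delta$ stay in given pieces, each of $\Delta_1(u,\delta),\dots,\Delta_N(u,\delta)$ varies by $O(\rho^N)$. The remaining terms of $G_{u,\delta}$ contribute $O(\rho^N)$ in $\mathcal B$. We have thus covered $\{G_{u,\delta}:u\in\HH,\ |\delta|\leq R\}$ by sets whose diameters, raised to the power $m$, add up to
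\[
O\big(\kappa^{DN}\rho^{(m-n-D)N}\big)=O\big((\kappa^D\rho)^N\big).
\]
This tends to zero. Hence $\GG=\{G_{u,\delta}:u\in\HH,\ \delta\neq0\}$ has zero $m$-dimensional Hausdorff measure. The inequality of Assumption~\ref{hypdist} extends to $\HH$ by continuity, so $0\notin\GG$. By Lemma~\ref{lemcoron}, the second condition of Theorem~\ref{thequiv}(iii) holds for almost every $\lambda$.

It remains to check that $T_0$ is injective when the $\lambda_j$ are distinct. The components of $T_0\delta$ are the values at the $\lambda_j$ of $C(F-zI)^{-1}\delta$, a rational function whose numerator has degree less than $n$. If they all vanish, then $CF^{-k}\delta=0$ for all $k\geq1$. The numbers $\Delta_k(0,s\delta)$ are then bounded uniformly in $k$ and $s\in\R$, and Assumption~\ref{hypdist} forces $\delta=0$.
\end{proof}

\subsection{Optimality of the dimension}

From now on, $n=2$ and the dynamics is the explicit Euler scheme of the harmonic oscillator with step $\tau>0$. Identifying $\R^2$ with $\C$, it reads
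\begin{equation}
x_{k+1}=\begin{pmatrix}1&\tau\\-\tau&1\end{pmatrix}x_k=\theta x_k,\qquad \theta=1-\ii\tau=re^{-\ii\omega},
\label{euler}
\end{equation}
where $r=\sqrt{1+\tau^2}>1$ and $\omega=\arctan\tau$. We call $\tau$ \emph{nonresonant} if $\omega/\pi$ is irrational. The arguments of $\theta^{-k}\delta$, $k\geq1$, are then dense in the circle for every $\delta\neq0$. Resonant steps are algebraic, hence countable. Every rational step $\tau\neq1$ is nonresonant, since $e^{2\ii\omega}\in\Q(\ii)$ and the only roots of unity in this field are $\pm1$ and $\pm\ii$.

\begin{theorem}\label{thopt}
Let $\tau$ be nonresonant, and consider \eqref{euler} with the outputs
\begin{equation}
h(x)=\Re x+\phi(\Im x),\qquad \phi:\TT\to\R\text{ Lipschitz}.
\label{class}
\end{equation}
All of them satisfy Assumption \ref{hypdist}, with $N$ and $\eta$ independent of $\epsilon$. If moreover $\theta$ is algebraic of degree $d$, then:
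\begin{enumerate}
\item[(a)] for every $\phi$, there is a robust Luenberger observer of dimension $d+3$;
\item[(b)] for some trigonometric polynomial $\phi$, there is no robust Luenberger observer of dimension $d+2$ or less.
\end{enumerate}
\end{theorem}

Since $d=2\,[\Q(\tau^2):\Q]$, the optimal dimension for this class is $5$ when $\tau=0.01$, and it is unbounded on the nonresonant algebraic steps of any open interval.

We need two classical facts. The first is Kronecker's theorem, in the form given by duality \cite[Section~2.1]{Rudin}: a sequence $u$ belongs to $\HH$ if and only if
\begin{equation}
\sum_k n_k\Omega F^{-k}=0\quad\Longrightarrow\quad\sum_kn_ku_k=0\ \text{ in }\TT
\label{kron}
\end{equation}
for every finitely supported sequence of integer row vectors $n_k$. The second is that division by a stable polynomial is uniformly bounded. Fix $r_1\in(1,r)$. For a real power series $G=\sum_{k\geq1}g_kz^{k-1}$, set $\|G\|_*=\sum_{k\geq1}|g_k|r_1^k$.

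\begin{lemma}\label{lemdiv}
For each $M\geq1$, there is $K_M$ with the following property. If $\chi$ is a stable polynomial of degree $M$ and $\|G\|_*<\infty$, then $G=\chi Q+R_\chi G$, where $R_\chi G$ is a real polynomial of degree less than $M$ and $Q$ is holomorphic on $\{|z|<r_1\}$. The coefficients of $R_\chi G$ and the values of $Q$ are bounded by $K_M\|G\|_*$. The decomposition is unique and linear in $G$.
\end{lemma}

\begin{proof}
The remainder is the Hermite interpolant of $G$ at the roots of $\chi$, that is,
\[
R_\chi G(z)=\frac1{2\pi\ii}\oint_{|\zeta|=r_1}\frac{\chi(\zeta)-\chi(z)}{\zeta-z}\,\frac{G(\zeta)}{\chi(\zeta)}\,\dd\zeta.
\]
The coefficients of $\chi$ are bounded by $2^M$, and $|\chi|\geq(r_1-1)^M$ on the circle. This bounds $R_\chi G$, and then $Q$ by the maximum principle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thopt}]
Let $L$ be a Lipschitz constant of $\phi$. By nonresonance and compactness of the circle, there is $N$ such that every $\delta$ satisfies $|\Im(\theta^{-k}\delta)|\leq|\theta^{-k}\delta|/(2L+2)$ for some $k\leq N$. For this $k$,
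\begin{equation}
|\Delta_k(x,\delta)|\geq|\theta^{-k}\delta|-(L+1)|\Im(\theta^{-k}\delta)|\geq r^{-N}|\delta|/2,
\label{window}
\end{equation}
which proves the first assertion. Take $\Omega x=\Im x$. The linear forms $x\mapsto\Im(\theta^{-k}x)$ satisfy the same rational relations as the numbers $\theta^{-k}$. Hence $D=d$, and (a) follows from Theorem~\ref{thup}.

To prove (b), put $M=d+2$. We build $\phi$ so that the first $M$ coefficients of $G_{u,\delta}$ can be chosen freely while the others are negligible.

\emph{Step 1: parameters.} Let $V$ be the space of real sequences $(v_k)_{k\geq1}$ that satisfy the linear recurrence whose characteristic polynomial is the minimal polynomial of $\theta^{-1}$. The terms $v_1,\dots,v_d$ are coordinates on $V$. If $\sum n_k\theta^{-k}=0$ with $n_k\in\Z$, then this minimal polynomial divides $\sum n_kz^{k-1}$, so $\sum n_kv_k=0$ for all $v\in V$. By \eqref{kron}, every $v\in V$, taken modulo $2\pi$, lies in $\HH$.

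By avoiding countably many lines, choose $x^*$ and $\delta^*$ such that the numbers $c_k=\Im(\theta^{-k}x^*)$, $k\geq1$, are pairwise distinct and lie in $(-1,1)$, and the numbers $s_k=\Im(\theta^{-k}\delta^*)$ are nonzero. Note that $c\in V$. For $(v,\delta)\in V\times\C$, set
\[
w_k=v_k\quad(1\leq k\leq d),\qquad w_k=v_k+\Im\big(\theta^{-k}(\delta-\delta^*)\big)\quad(k=d+1,\,d+2).
\]
Since $\theta$ is not real, $(v,\delta)\mapsto w$ is an affine bijection onto $\R^M$, which sends $(0,\delta^*)$ to $0$. We regard $v$ and $\delta$ as functions of $w$.

\emph{Step 2: the output.} Choose smooth compactly supported functions $g_1,\dots,g_M$ on $\R$ as follows. For $k\leq d$, $g_k(s)=-s$ near $0$ and $g_k=0$ near $s_k$. For $k>d$, $g_k=0$ near $0$ and $g_k(s)=s-s_k$ near $s_k$. On a small closed cube $\mathcal C\subset\R^M$ centred at $0$, we then have $\delta\neq0$ and
\[
g_k\big(v_k+\Im(\theta^{-k}\delta)\big)-g_k(v_k)=w_k\qquad(1\leq k\leq M).
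\]
For small $t>0$, let $\phi_t$ be the smooth $2\pi$-periodic function equal to $t\sum_{k\leq M}g_k((s-c_k)/t)$ for $s\in[-\pi,\pi]$. It has a Lipschitz constant $L_0$ independent of $t$. Let $u=c+tv$, which defines a point of $\HH$. Given $N>M$, we can fix $t$ so small that, for all $w\in\mathcal C$,
\[
\phi_t\big(u_k+t\Im(\theta^{-k}\delta)\big)-\phi_t(u_k)=
\begin{cases}tw_k&\text{if }k\leq M,\\0&\text{if }M<k\leq N,\end{cases}
\]
because $c_1,\dots,c_N$ are distinct. Given $a>0$, let $\phi$ be a trigonometric polynomial such that $\phi-a\phi_t$ is $1$-Lipschitz. For the corresponding output \eqref{class},
\[
\frac1{at}\,G_{u,t\delta}(z)=\sum_{k=1}^Mw_kz^{k-1}+E_w(z),
\]
where the coefficient of $z^{k-1}$ in $E_w$ is continuous in $w$ and bounded by $r^{-k}|\delta|\,(2/a+L_0\mathbf 1_{k>N})$. So $w\mapsto E_w$ is continuous for $\|\cdot\|_*$. As this bound does not involve $t$, we can take $a$ and $N$ so large that $K_M\|E_w\|_*$ is at most the half-side of $\mathcal C$ for all $w\in\mathcal C$. This fixes $\phi$.

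\emph{Step 3: every filter fails.} Let $A$ be stable of size $m\leq M$, and let $\chi(z)=z^{M-m}\det(zI-A)$. Identify the polynomials of degree less than $M$ with $\R^M$. By Lemma~\ref{lemdiv}, $w\mapsto-R_\chi E_w$ maps $\mathcal C$ continuously into itself. By Brouwer's theorem, it has a fixed point. At this point $R_\chi G_{u,t\delta}=0$, hence $G_{u,t\delta}(A)=0$ by the Cayley--Hamilton theorem. Since $t\delta\neq0$, Theorem~\ref{thequiv} shows that no $B$ and no $\psi$ give a robust observer.
\end{proof}

\subsection{Transcendental steps}

For the outputs \eqref{class}, a long enough delay line always gives a robust observer, by \eqref{window}. We now construct one output for which no dimension is enough when the step is transcendental.

\begin{theorem}\label{thtrans}
Let $E$ be a countable union of compact sets of nonresonant steps. There exists a smooth $h:\C\to\R$, with $h(x)-\Re x$ periodic of periods $2\pi$ and $2\pi\ii$, such that system \eqref{euler} with output $h$:
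\begin{enumerate}
\item[(a)] satisfies Assumption \ref{hypdist} for every $\tau\in E$;
\item[(b)] has a robust Luenberger observer of dimension $2\,[\Q(\tau):\Q]+3$ for every algebraic $\tau\in E$;
\item[(c)] has no robust Luenberger observer, of any dimension, when $\tau$ is transcendental.
\end{enumerate}
\end{theorem}

By inner regularity of the Lebesgue measure, $E$ can be chosen to have full measure and to contain all nonresonant algebraic steps. The system is then uniformly backward distinguishable for almost every step, and among nonresonant steps it has a robust Luenberger observer exactly for the algebraic ones.

The obstruction is the following lemma, which holds for every $\tau>0$.

\begin{lemma}\label{lemsin}
Let $a>2(m+1)$. There exists $\epsilon\in(0,1]$, depending only on $a$ and $m$, with the following property. For every stable $A\in\R^{m\times m}$ and every $B\in\R^m$, there are $\delta\in\C$ with $|\delta|=\epsilon$ and real numbers $t_k$ such that
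\[
\sum_{k\geq1}A^{k-1}B\,\Big(\Re(\theta^{-k}\delta)+a\sin\big(t_k+\Im(\theta^{-k}\delta)\big)-a\sin t_k\Big)=0.
\]
\end{lemma}

\begin{proof}
Let $M=m+1$. As $t$ varies, $a\sin(t+s)-a\sin t$ takes all the values of modulus at most $2a|\sin(s/2)|$. Choose $\epsilon$ such that $2a|\sin(s/2)|\geq2M|s|$ for $|s|\leq\epsilon$. By homogeneity, it suffices to find $\delta$ of modulus one such that $0$ belongs to the compact convex set
\[
\mathcal Z_\delta=\Big\{\sum_{k\geq1}A^{k-1}B\,\big(\Re(\theta^{-k}\delta)+2Mc_k\Im(\theta^{-k}\delta)\big) : c_k\in[-1,1]\Big\}.
\]
Suppose that this fails for each of the points $\delta_j=e^{\ii j\pi/M}$, $1\leq j\leq M$. Then some linear form $\ell_j$ is positive on $\mathcal Z_{\delta_j}$. Put $f_j(k)=r^{-k}\ell_j(A^{k-1}B)$. Taking the least favourable signs $c_k=\pm1$, we obtain
\[
2M\sum_{k}|f_j(k)|\,|\sin(j\pi/M+k\omega)|<\sum_kf_j(k)\cos(j\pi/M+k\omega)\leq\sum_k|f_j(k)|.
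\]
Let $S_j$ be the set of $k\geq1$ such that $j\pi/M+k\omega$ is at distance less than $\pi/(2M)$ from $\pi\Z$. These sets are pairwise disjoint. For $k\notin S_j$, the sine above has modulus at least $1/M$. Hence
\[
\sum_{k\notin S_j}|f_j(k)|<\sum_{k\in S_j}|f_j(k)|.
\]
It follows that $f_1,\dots,f_M$ are linearly independent. Indeed, a relation $\sum_j\alpha_jf_j=0$ gives
\[
\sum_j|\alpha_j|\sum_{k\in S_j}|f_j(k)|\leq\sum_j\sum_{l\neq j}|\alpha_l|\sum_{k\in S_j}|f_l(k)|\leq\sum_l|\alpha_l|\sum_{k\notin S_l}|f_l(k)|,
\]
which forces all the $\alpha_j$ to vanish. But $f_j$ depends linearly on $\ell_j$, and $m+1$ linear forms on $\R^m$ are dependent. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thtrans}]
The idea is to insert in $h$, at smaller and smaller scales, copies of the outputs $\Re x+j\sin(\Im x)$ for all $j\geq1$.

\emph{Step 1: the output.} Write $E$ as an increasing union of compact sets $E_l$, $l\geq1$. By nonresonance and compactness, there are $N_l$ and $\gamma_l\in(0,1]$ such that, for all $\tau\in E_l$ and $\delta\in\C$, some $k\leq N_l$ satisfies
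\begin{equation}
|\Im(\theta^{-k}\delta)|\leq\frac{|\theta^{-k}\delta|}{8l},\qquad|\theta^{-k}\delta|\geq\gamma_l|\delta|.
\label{hit}
\end{equation}
Take disjoint nontrivial closed intervals $I_j\subset(0,1)$ accumulating only at $0$, with midpoints $b_j$. Let $\beta_j:\TT\to[0,1]$ be smooth, supported in $I_j$ and equal to $1$ near $b_j$. Choose integers $n_j\geq1$ so large that
\[
\beta_j=1\text{ on }\Big[b_j-\frac1{n_j},b_j+\frac1{n_j}\Big],\qquad
\frac j{n_j}\sup|\beta_j'|\leq\frac12,\qquad
\frac{2j}{n_j}\leq\frac{\gamma_l}{8l}\ \text{ for all }l<j.
\]
Define
\[
\Phi(s+\ii t)=s+\sum_{j\geq1}\frac j{n_j}\,\beta_j(s)\sin(n_jt).
\]
The terms of the series have disjoint supports and tend uniformly to zero. Hence its sum is $\frac12$-Lipschitz in $s$. Varying $s$ and then $t$, we get, for all $l\geq1$ and $x,\delta\in\C$,
\begin{equation}
|\Phi(x+\delta)-\Phi(x)|\geq\frac{|\Re\delta|}2-\max\Big\{l\,|\Im\delta|,\frac{\gamma_l}{8l}\Big\}.
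\label{Phi}
\end{equation}

Let $g$ be a smooth function whose derivative is $2\pi$-periodic, has mean $1$, is positive outside $2\pi\Z$, and is equal to a constant $\kappa_j$ on each $I_j$. The $\kappa_j$ can be made to decay as fast as we wish. To see this, take a locally finite smooth partition of unity on $(0,2\pi)$, with compact supports, in which each $I_j$ has its own function equal to $1$ on it. Then add up its members with rapidly decaying positive weights, and normalize the mean.

Set $h=g\circ\Phi$. For each $t$, the map $s\mapsto\Phi(s+\ii t)$ is increasing and fixes the endpoints of $I_j$. So it preserves $I_j$, on which $g$ is affine. Therefore
\begin{equation}
h(s+\ii t)=g(s)+\sum_{j\geq1}\kappa_j\frac j{n_j}\,\beta_j(s)\sin(n_jt).
\label{defh}
\end{equation}
We let $\kappa_j$ decay so fast that this series converges uniformly with all its derivatives. Then $h$ is smooth and has the required periodicity.

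\emph{Step 2: proof of (a) and (b).} Let $\tau\in E$ and $\epsilon>0$. Choose $l\geq1/\epsilon$ with $\tau\in E_l$. Let $|\delta|\geq\epsilon$, let $k$ be given by \eqref{hit}, and put $\delta'=\theta^{-k}\delta$. Then $|\delta'|\geq\gamma_l/l$ and $|\Re\delta'|\geq\frac78|\delta'|$, so \eqref{Phi} gives
\[
|\Phi(x+\delta')-\Phi(x)|\geq\Big(\frac7{16}-\frac18\Big)|\delta'|\geq\frac{\gamma_l}4|\delta|.
\]
Since $g$ is continuous, strictly increasing and commutes with the translation by $2\pi$, its difference quotients over intervals of length at least $\gamma_l\epsilon/4$ have a positive lower bound. We have thus found $N$ and $\eta>0$ such that
\begin{equation}
\forall\,|\delta|\geq\epsilon,\quad\exists\,k\leq N,\quad\forall x\in\C,\qquad|h(x+\theta^{-k}\delta)-h(x)|\geq\eta|\delta|.
\label{strong}
\end{equation}
This proves (a). Take for $\Omega$ the identity. The rows of $\Omega F^{-k}$ are the forms $x\mapsto\Re(\theta^{-k}x)$ and $x\mapsto\Re(-\ii\theta^{-k}x)$. If $\tau$ is algebraic, then $D\leq[\Q(\ii,\tau):\Q]=2\,[\Q(\tau):\Q]$, and (b) follows from Theorem~\ref{thup}.

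\emph{Step 3: proof of (c).} We claim that, for each $m$, there is $\sigma_m\in(0,1]$ with the following property. For every $\tau>0$, every stable $A\in\R^{m\times m}$ and every $B\in\R^m$, there are $\delta\in\C$ and points $u_k\in\C$ such that
\begin{equation}
|\delta|=\sigma_m,\qquad\sum_{k\geq1}A^{k-1}B\,\big(h(u_k+\theta^{-k}\delta)-h(u_k)\big)=0.
\label{blind}
\end{equation}
Indeed, let $j=2m+3$, and let $\delta_0$ and $t_k$ be given by Lemma~\ref{lemsin} with $a=j$. Put $\delta=\delta_0/n_j$ and $u_k=b_j+\ii t_k/n_j$. By \eqref{defh}, the sum in \eqref{blind} is $\kappa_j/n_j$ times the sum in the lemma. This proves the claim.

If $\tau$ is transcendental, then $\theta$ is transcendental over $\Q(\ii)$. The rows of the matrices $\Omega F^{-k}$ are therefore independent over $\Q$, and $\HH=\prod_{k\geq1}\TT^2$ by \eqref{kron}. So the sequence $(u_k)$ of \eqref{blind} defines a point $u\in\HH$ with $G_{u,\delta}(A)B=0$, and Theorem~\ref{thequiv} gives (c).
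\end{proof}

\subsection{Nonexistence without noise}\label{secnone}

The previous lower bounds concern robust observers. Without noise, $\xi_k-T(x_k)$ decays exponentially, and this could compensate for a lack of uniform injectivity. We now show that, once periodicity is dropped, convergence itself may be impossible. The result applies in particular to the step $\tau=0.01$ used in \cite{BAS}.

\begin{theorem}\label{thnone}
Let $\tau$ be nonresonant. There exists a smooth $\tilde h:\C\to\R$, with bounded derivatives of every positive order, such that system \eqref{euler} with output $\tilde h$ satisfies Assumption \ref{hypdist} and has no Luenberger observer with a continuous decoder, of any dimension. This remains true if convergence is only required for $x_0$ in a nonempty open set.
\end{theorem}

\begin{proof}
Let $h$ be the output constructed for Theorem~\ref{thtrans} with $E=\{\tau\}$, and let $L$ be its Lipschitz constant. We look for
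\[
\tilde h(x)=h\big(x+s(x)\big)+p(x),
\]
where $s$ varies slowly and $p$ is small. Let $\tilde G_{x,\delta}$ denote the series associated to $\tilde h$. After $k$ steps, a disc of initial conditions has area of order $r^{2k}$. We use this room to place pairs of states that are invisible to an exponentially fine net of filters, with high multiplicity.

Call an open disc $U$ \emph{admissible} if it has rational centre and radius and $\sup_U|x|<r\inf_U|x|$. The discs $\theta^jU$, $j\in\Z$, are then pairwise disjoint. Every nonempty open set contains an admissible disc. For $m,k\geq1$, let $\mathcal N_{m,k}$ be a maximal $r^{-k/m}$-separated set of stable polynomials of degree $m$, for the maximum norm of the coefficients. For fixed $m$, it has $O(r^k)$ elements. We will ensure the following property.
\begin{enumerate}
\item[(P)] For all $m,K\geq1$ and every admissible $U$, there are infinitely many $k$ such that, for each $\chi_0\in\mathcal N_{m,k}$, one can find $x$ and $x+\delta$ in $\theta^kU$ with $|\delta|=\sigma_M$ and $R_\chi\tilde G_{x,\delta}=0$. Here $\chi=z^m\chi_0^K$, $M=m(K+1)$, and $\sigma_M$ is as in \eqref{blind}.
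\end{enumerate}

\emph{Step 1: the output.} List the triples $(m,K,U)$ in a sequence in which each one appears infinitely often. At stage $l\geq1$, we treat the $l$-th triple. We select finitely many pairs $(x,x+\delta)$, and we define smooth compactly supported functions $s_l:\C\to\C$ and $p_l:\C\to\R$ such that:
\begin{itemize}
\item $|s_l|\leq\pi\sqrt2$, $|p_l|\leq2^{-l}$, and the derivatives of $s_l$ and $p_l$ of orders $1,\dots,l$ are bounded by $2^{-l}$;
\item $s_l$ and $p_l$ vanish on a closed disc $Z_l$, centred at $0$ and of radius at least $l$, that contains all the pairs and all the supports of the previous stages.
\end{itemize}
We then set $s=\sum s_l$ and $p=\sum p_l$. All the outputs obtained from partial sums are $(2L+1)$-Lipschitz. Since $\theta^{-1}Z_l\subset Z_l$, stage $l$ does not alter the series of the pairs selected before.

Fix a smooth $\beta:\C\to[0,1]$, supported in the open unit disc and equal to $1$ on $\{|x|\leq1/2\}$. Stage $l$ depends on three large numbers $N\geq M$, $\ell\geq2$ and $k\geq l$, chosen in this order. For $k$ large, the discs $\theta^{k-j}U$ with $1\leq j\leq N$ do not meet $Z_l$. Moreover, $\theta^kU$ contains a number of disjoint discs of radius $\ell$ which is of order $r^{2k}$. So we can assign one of these discs to each $\chi_0\in\mathcal N_{m,k}$, without repetition.

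Fix $\chi_0$, and let $x$ be the centre of its disc. Apply \eqref{blind} to the companion matrix of $\chi=z^m\chi_0^K$ and to a cyclic vector of this matrix. We get $\delta$ with $|\delta|=\sigma_M$ and points $u_j$ such that
\[
R_\chi G^\circ=0,\qquad\text{where}\quad G^\circ(z)=\sum_{j\geq1}\big(h(u_j+\theta^{-j}\delta)-h(u_j)\big)z^{j-1}.
\]
We select the pair $(x,x+\delta)$. Choose $a_j$ with $|a_j|\leq\pi\sqrt2$ and $\theta^{-j}x+a_j\equiv u_j$ modulo $2\pi\Z[\ii]$. Keeping in mind that $x$, $\delta$ and $a_j$ depend on $\chi_0$, define
\[
s_l(y)=\sum_{\chi_0}\sum_{j=1}^Na_j\,\beta\Big(\frac{\theta^jy-x}{\ell}\Big).
\]
The terms have disjoint supports, because the term of index $j$ is supported in $\theta^{k-j}U$ and the assigned discs are disjoint. In particular, $s_l=a_j$ at both $\theta^{-j}x$ and $\theta^{-j}(x+\delta)$.

Let $G$ be the series of the pair $(x,x+\delta)$ for the output built from $s_1,\dots,s_l$ and $p_1,\dots,p_{l-1}$. By the periodicity of $h-\Re$, its first $N$ coefficients are those of $G^\circ$. By Lemma~\ref{lemdiv},
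\[
R_\chi G=R_\chi(G-G^\circ)=\sum_{j=1}^Mw_jz^{j-1},\qquad\text{with}\quad\max_j|w_j|\leq K_M(3L+1)\sum_{j>N}(r_1/r)^j.
\]
Define
\[
p_l(y)=-\sum_{\chi_0}\sum_{j=1}^Mw_j\,\beta\Big(\frac{\theta^jy-x-\delta}{\sigma_M}\Big).
\]
These terms also have disjoint supports. Among the points of the backward orbits of the pairs selected at this stage, the support of the term of index $(\chi_0,j)$ contains only $\theta^{-j}(x+\delta)$. Adding $p_l$ to the output thus replaces $G$ by $G-R_\chi G$, whose remainder is zero.

The bounds required on $p_l$ hold if $N$ is large, whatever $\ell$ and $k$ are. Those on $s_l$ then hold if $\ell$ is large, whatever $k$ is. This completes stage $l$. The resulting $\tilde h$ is smooth, has bounded derivatives of every positive order, and satisfies (P).

\emph{Step 2: distinguishability.} Let $\epsilon>0$, and let $N$ and $\eta$ be as in \eqref{strong}. Let $|\delta|\geq\epsilon$, let $k\leq N$ be given by \eqref{strong}, and put $y=\theta^{-k}x$ and $y'=\theta^{-k}(x+\delta)$. Applying \eqref{strong} at the point $y+s(y)$, we get
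\[
|\tilde h(y')-\tilde h(y)|\geq\eta|\delta|-L|s(y')-s(y)|-|p(y')-p(y)|.
\]
The functions $s$ and $p$ are bounded, and both $p$ and the derivative of $s$ tend to zero at infinity. So the right-hand side is at least $\eta|\delta|/2$, except for $(x,\delta)$ in a compact subset of $\{|\delta|\geq\epsilon\}$. For a pair in this subset, both backward orbits end up in the unit disc, where $\tilde h=h$. By \eqref{strong}, the two outputs differ at some past time. By compactness, finitely many times suffice, with a uniform lower bound. Hence $\tilde h$ satisfies Assumption~\ref{hypdist}.

\emph{Step 3: every observer fails.} Suppose that \eqref{obs}, with $\nu=0$ and $\psi$ continuous, converges for all $\xi_0\in\R^m$ and all $x_0$ in a nonempty open set $\mathcal X_0$. Let $T$ be the transformation associated to $\tilde h$, and let $\chi_A$ be the characteristic polynomial of $A$. The restriction of $A$ to the range of $A^m$ is invertible. Let $\Lambda\geq1$ bound the norm of its inverse. Choose $K$ with $r^{K/m}>\Lambda$, and put $\sigma=\sigma_{m(K+1)}$.

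If $\xi_0=T(x_0)+e$, then $\xi_k=T(\theta^kx_0)+A^ke$. For each $k_0$, the set of $(x_0,e)$ such that
\begin{equation}
\big|\psi\big(T(\theta^kx_0)+A^ke\big)-\theta^kx_0\big|\leq\sigma/3\qquad\text{for all }k\geq k_0
\label{baire}
\end{equation}
is closed, and these sets cover $\mathcal X_0\times\R^m$. By Baire's theorem, one of them contains $U\times U'$, where $U$ is an admissible disc and $U'$ is an open ball. Let $e_0$ be the centre of $U'$.

Let $k$ be one of the times given by (P) for $(m,K,U)$. Take $\chi_0\in\mathcal N_{m,k}$ within $r^{-k/m}$ of $\chi_A$, and let $(x,x+\delta)$ be the corresponding pair. By Lemma~\ref{lemdiv},
\[
T(x+\delta)-T(x)=A^m\chi_0(A)^KQ(A)B.
\]
The norm $\|\tilde G_{x,\delta}\|_*$ is bounded independently of $k$, hence so is $Q(A)$, by Lemma~\ref{lemdiv} and Cauchy's formula. Moreover, $\chi_0(A)=(\chi_0-\chi_A)(A)=O(r^{-k/m})$. Therefore
\[
T(x+\delta)-T(x)=A^ke\qquad\text{for some }e\text{ with}\quad|e|=O\big(\Lambda^kr^{-kK/m}\big).
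\]
For $k$ large, we have $k\geq k_0$ and $e_0+e\in U'$. The initial data $(\theta^{-k}x,\,e_0+e)$ and $(\theta^{-k}(x+\delta),\,e_0)$ then both lie in $U\times U'$, and they lead to the same filter state at time $k$. By \eqref{baire}, $\sigma=|\delta|\leq2\sigma/3$, which is absurd.
\end{proof}

\begin{remark}
This system satisfies all the hypotheses of \cite[Theorem~3]{BAS} on $\R^2$. Hence $T$ is of class $C^1$ and injective for almost every choice of three complex eigenvalues in the unit disc. Theorem~\ref{thnone} shows that no continuous left inverse of such a map is an observer, and that adding eigenvalues, or changing them, does not help.
\end{remark}

\section{Examples}\label{secex}

\subsection{Linear dynamics with sinusoidal output}

The dependence on the arithmetic of the step does not require a specially designed output. Consider \eqref{euler} with
\begin{equation}
h(x)=\Re x+a\sin(\Im x),\qquad a\geq1.
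\label{sinus}
\end{equation}

\begin{proposition}\label{propsin}
If $\tau\neq1$ is rational, then system \eqref{euler}, \eqref{sinus} has a robust Luenberger observer of dimension $5$ for every $a$. If $\tau$ is transcendental, then every robust Luenberger observer has dimension at least $a/2-1$.
\end{proposition}

\begin{proof}
The first assertion is Theorem~\ref{thopt}(a) with $d=2$. If $\tau$ is transcendental, then $\HH=\prod_{k\geq1}\TT$ by \eqref{kron}. For $m<a/2-1$, Lemma~\ref{lemsin} therefore contradicts condition (iii) of Theorem~\ref{thequiv}.
\end{proof}

For instance, with $a=1000$, five filter states are enough for $\tau=1/100$, whereas at least $499$ are needed for $\tau=\pi/314$.

\begin{remark}
The order of the lower bound cannot be improved in general. If $\omega/\pi$ has bounded partial quotients, which is the case for uncountably many steps, then the first $N$ multiples of $\omega$ are $O(1/N)$-dense modulo $\pi$. So \eqref{window} holds with $N=O(a)$, and a delay line of length $N$ gives a robust observer.
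\end{remark}

\subsection{Comparison with continuous time}

Scheme \eqref{euler} discretizes $\dot x=-\ii x$. For this system, the transformation of \cite{AP} has components
\[
T_\lambda(x)=\int_0^\infty e^{\lambda s}h(e^{\ii s}x)\,\dd s,\qquad\Re\lambda<0.
\]
The integral averages out the periodic part of the output at infinity, which the series \eqref{defT} does not do. As a result, the obstructions of Theorems \ref{thopt} and \ref{thtrans} disappear.

\begin{proposition}\label{propcont}
Let $h(x)-\Re x$ be continuous and periodic of periods $2\pi$ and $2\pi\ii$. Let $\lambda_1,\dots,\lambda_l$ be distinct complex numbers with negative real parts, with $l\geq2$. If $T=(T_{\lambda_1},\dots,T_{\lambda_l})$ is injective, then it is uniformly injective.
\end{proposition}

\begin{proof}
The contribution of $\Re x$ to $T_\lambda(x)$ is $-(\lambda\Re x+\Im x)/(1+\lambda^2)$. Since $l\geq2$, these contributions form an injective linear map $T_0$, and $T-T_0$ is bounded.

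We claim that $T-T_0$ has a limit as $|x|\to\infty$. By uniform approximation, it suffices to consider the contribution of a nonconstant character of $\TT^2$. It has the form $\int_0^\infty e^{\lambda s}e^{\ii R\cos(s+s_0)}\,\dd s$, with $R\geq|x|$. By van der Corput's lemma, the integral of $e^{\ii R\cos s}$ tends to zero as $R\to\infty$, uniformly over intervals of bounded length. The claim follows by approximating $e^{\lambda s}$ in $L^1(0,\infty)$ by step functions.

Suppose now that $T(x_j+\delta_j)-T(x_j)\to0$ with $|\delta_j|\geq\epsilon>0$. The sequence $\delta_j$ is bounded, because $T_0$ is injective. So is the sequence $x_j$, since otherwise the claim would give $T_0\delta_j\to0$ along a subsequence. A limit point of $(x_j,\delta_j)$ then contradicts the injectivity of $T$. We conclude as in the first part of the proof of Theorem~\ref{thequiv}.
\end{proof}

The outputs \eqref{class} with $\phi$ smooth, and the output of Theorem~\ref{thtrans}, are strictly increasing along horizontal lines. They are thus backward distinguishable for $\dot x=-\ii x$. By \cite[Theorem~2.7]{AP} and Proposition~\ref{propcont}, almost every choice of three complex eigenvalues with negative real parts gives a uniformly injective transformation. For these outputs, the need for a large dimension is created by the discretization.

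\section{Conclusion}

Compactness cannot be replaced by uniform backward distinguishability in the discrete-time theory of Luenberger observers. For a planar linear dynamics with a smooth Lipschitz output, the transformation may be injective while no filter and no continuous decoder give convergence. For expanding linear dynamics with a uniformly distinguishable linear plus periodic output of finite rank $D$, a robust observer of dimension $n+D+1$ exists. On the Euler scheme of the oscillator, this dimension is optimal for every nonresonant algebraic step, and for transcendental steps there may be no robust Luenberger observer at all. Our lower bounds concern linear time-invariant filters with linear output injection. We do not know whether they extend to the nonlinear injections of \cite{AP} or to discrete-time versions of the contracting filters of \cite{Pachy,ABBPW}.

\end{document}
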